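# The Sharp Quasirandomness Threshold for Low-Degree Tests of Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-degree polynomials are a standard model of efficient tests for latent structure in networks. We determine how quasirandom a graphon must be so that no polynomial of degree $D$ separates its $n$-vertex sample from $G(n,1/2)$. Quasirandomness is measured by the signed four-cycle density $\tau$. Known inequalities show that $\tau\le n^{-CD}$ suffices, and bounds on the Fourier coefficients of the sample cannot improve the linear dependence on $D$. We show that the true dependence is on $\sqrt D$. For fixed $D\ge 6$, the threshold is exactly $\tau\asymp n^{-r}$, where $r$ is the number of vertices of the largest clique with at most $D$ edges. For growing $D=o((\log n/\log\log n)^2)$, it is $n^{-(1+o(1))\sqrt{2D}}$. For every $D\le\binom n2$, its logarithm is $-\Theta(\sqrt D\log(en/\sqrt D))$. No other assumption is made on the graphon. Consequently, whatever a polynomial of fixed degree $D\ge6$ detects with $n$ vertices, the signed four-cycle count detects with $n^{r/2}$ vertices, and this sample size is optimal.

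## I. Introduction

In community detection, the analysis of latent geometry and graph classification, a basic task is to decide whether an observed network has any structure at all. Graphons describe all dense models in which edges are independent given i.i.d. vertex labels. The usual tests for such models are subgraph counts and spectral statistics, and the usual evidence that a model is hard to detect is that all low-degree polynomials fail on it [1], [2].

Lower bounds of this kind are normally proved one model at a time, by estimating the expected signed count of every small subgraph. The theory of quasirandom graphs [3] raises the possibility of a shortcut, since it shows that one number, the signed four-cycle density, controls all other subgraph densities. That control is qualitative, while testing depends on how the density scales with the sample size. In this paper we find the correct scaling.

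### A. Prior Work

Signed triangle counts were introduced in [4] to detect spherical geometry. Signed four-cycles are optimal or nearly optimal in several other models [5], [6]. Yu, Zadik and Zhang [7] proved that signed stars are optimal among constant-degree tests for every planted subgraph problem.

The closest work is that of Bangachev and Bresler [8], who posed the problem of building a quantitative theory of quasirandomness for hypothesis testing. They conjectured that signed stars, triangles and four-cycles match every constant-degree test, and proved this for four classes of block models. They extend their results to degree $o(\log n/\log\log n)$ and identify logarithmic degree as a challenge. For arbitrary block models they prove that the signed density of a graph with a vertex of degree $d$ is at most the square root of that of $K_{2,d}$ [8, Theorem 1.5]. Summing this bound over subgraphs shows that degree-$D$ tests fail when $\tau=o(n^{-4D})$. We know of no earlier general bound with an exponent sublinear in $D$.

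Our proofs use several existing ideas. Conditioning on a typical event to repair a divergent low-degree calculation appears in [9], [10]. Liu and Rácz [11] expose a latent space graph one vertex at a time and use its codegree function to bound information divergences. Our matrix inequality follows the Ahlswede–Winter method [12], in the dimension-free style presented in [13]. Graphs defined by binary quadratic forms, which give our matching examples, were used by Thomason [14] to obtain atypical clique counts.

### B. Our Contributions

Theorem 1 gives a lower bound for every graphon and every degree, with an exponent that is optimal up to an absolute constant. Theorem 2 gives the exact threshold for fixed degree. It also gives the exact leading constant in the exponent for degrees up to $(\log n)^{2-\delta}$, which covers the degrees commonly used as a proxy for polynomial time.

Theorem 3 is the matching achievability result. Theorem 4 converts the thresholds into the exact worst-case cost, in vertices, of replacing an arbitrary low-degree test by the four-cycle count.

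*1) Why the lower and upper bounds meet:* If $D<\binom{r+1}{2}$, every graph with $D$ edges can be ordered so that each vertex has at most $r-1$ earlier neighbors. In a suitable order, a monomial of degree $D$ therefore has degree only $r-1$ in the edges of each new vertex. The total squared bias of these small products, summed over all $n$ vertices, is controlled by $n^r\tau$. Our examples show that the signed count of $K_r$ can collect this bias. The main difficulties are that different monomials need different orders, and that the coefficients seen by a new vertex depend on the earlier labels.

## II. Notation and Model

### A. Asymptotic notation and norms

Limits are taken as $n\to\infty$, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of an operator. For a function $\phi$, the operator $\phi\otimes\phi$ has kernel $\phi(y)\phi(y')$.

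### B. Graphons

We use centered graphons, that is, symmetric measurable functions $W:\Omega^2\to[-1,1]$ on a standard probability space $(\Omega,\mu)$. When $\Omega$ is finite, $W$ is a *stochastic block model*. A sample of size $n$ is generated by drawing independent labels $x_1,\dots,x_n\sim\mu$ and then conditionally independent signs $G_{ij}\in\{\pm1\}$, $i<j$, with means $W(x_i,x_j)$.

We identify a graph $H$ with its edge set and ignore isolated vertices. Put
$$\chi_H=\prod_{ij\in H}G_{ij},\qquad t(H)=\mathbb E\chi_H=\mathbb E\prod_{ij\in H}W(x_i,x_j),\qquad \tau=\tau(W)=t(C_4).$$
We will also use
$$J(y,y')=\int W(x,y)W(x,y')\,d\mu(x),\qquad \tau_y=\int J(y,y')^2\,d\mu(y').$$
Then $|J|\le1$ and $\tau=\int\tau_y\,d\mu(y)$. Moreover, $\tau$ is the sum of the fourth powers of the eigenvalues of the integral operator $T_W$. If $\tau=0$, then $W=0$ almost everywhere and our lower bounds are trivial, so we assume $\tau>0$.

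### C. The Hypothesis Testing Problem

Let $\mathbb P$ be the law of a sample from $W$, which may depend arbitrarily on $n$. Let $\mathbb Q=G(n,1/2)$. Unmarked expectations refer to the model $W$.

A polynomial of degree at most $D$ has the form $f=\sum_{|H|\le D}c_H\chi_H$. We write $\|f\|^2=\sum_Hc_H^2=\mathbb E_{\mathbb Q}f^2$ and call $f$ *centered* if $c_\emptyset=0$. A sequence of nonconstant polynomials *strongly separates* $\mathbb P$ and $\mathbb Q$ if
$$\max\{\operatorname{Var}_{\mathbb P}f,\operatorname{Var}_{\mathbb Q}f\}^{1/2}=o\big(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\big).$$
It *weakly separates* them if this holds with $O(\cdot)$ in place of $o(\cdot)$. Strong separation is the notion of success used in [7], [8]. The *signed count* of a graph is the sum of $\chi_H$ over its copies $H$ in $K_n$.

## III. Main Results

### A. Notation and definitions

For $1\le D\le\binom n2$, define
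$$r(D)=\max\Big\{r:\binom r2\le D\Big\}=\sqrt{2D}+O(1),\qquad M=\sum_{j=0}^{r(D)}\binom nj .$$
We have $M>n$ and $\log M=\Theta(\sqrt D\log(en/\sqrt D))$. A graph is *$s$-degenerate* if its vertices can be ordered so that each has at most $s$ earlier neighbors.

**Definition 1.** A graphon is *$(\varepsilon,D)$-quiet* at size $n$ if there is an event $E$, determined by the labels, such that $\Pr(E)\ge1-\varepsilon$ and
$$|\mathbb E[1_Ef]|\le\varepsilon\|f\|$$
for every centered $f$ of degree at most $D$.

Quietness with $\varepsilon\to0$ rules out weak separation. Indeed, $\Pr(E)\,\mathbb Ef=\mathbb E[1_Ef]+\mathbb E[1_{E^c}(f-\mathbb Ef)]$, so
$$\Pr(E)\,|\mathbb Ef|\le|\mathbb E[1_Ef]|+\sqrt{\Pr(E^c)\operatorname{Var}_{\mathbb P}f}.\tag{1}$$

### B. Statement of results

**Theorem 1 (Lower bound for all degrees).** Let $1\le D\le\binom n2$. Every graphon with $\tau\le M^{-20}$ is $(3M^{-1/2},D)$-quiet at size $n$.

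**Theorem 2 (Sharp lower bound).** Let $r\ge4$ and $\kappa=n^r\tau$.

(a) Fix $D$ and $r$. Consider the polynomials of degree at most $D$ whose monomials are all $(r-1)$-degenerate graphs. For $r=r(D)$, these are all polynomials of degree at most $D$. If $\kappa=O(1)$, none of them strongly separates $\mathbb P$ and $\mathbb Q$. If $\kappa\to0$, none of them weakly separates.

(b) There are absolute constants $C$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $r=r(D)\le \log n/(30\log\log n)$, and that $\kappa\le1$. Then $W$ is $(\varepsilon,D)$-quiet with
$$\varepsilon=r^{Cr^2}\big(\kappa^{1/8}+n^{-r/2}\big).$$
Moreover, $\mathbb P$ is within total variation distance $\varepsilon$ of a distribution in which any $D$ edge signs are independent and uniform.

**Remark 1.** Let $D\to\infty$ with $D=o((\log n/\log\log n)^2)$. Then $r^{Cr^2}=n^{o(r)}$. Part (b) therefore rules out weak separation whenever $\tau\le n^{-(1+\delta)\sqrt{2D}}$ for a fixed $\delta>0$.

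We next show that these bounds cannot be improved.

**Theorem 3 (Achievability).** Let $r\ge2$ be fixed, or let $r=r_n\in[2,n]$ be even. Suppose that $\theta_n\in(0,1]$ and $\binom nr\theta_n\to\infty$. Then there are stochastic block models with $\tau\le\theta_n$ for which the signed count of $K_r$ strongly separates $\mathbb P$ and $\mathbb Q$.

In particular, for every sequence $1\le D\le\binom n2$, there are block models with $\tau\le M^{-1/13}$ that are strongly separated from $\mathbb Q$ in degree at most $D$.

**Remark 2.** For $D\le5$ the threshold is $n^{-4}$. The lower bound follows from the case $D=6$. Conversely, the signed edge count detects the constant graphon $W=\tau^{1/4}$ when $n^4\tau\to\infty$. Thus the threshold for every fixed $D$ is $n^{-\max\{4,r(D)\}}$.

**Remark 3.** Graphs of treewidth at most $s$ are $s$-degenerate. For $s\ge3$, Theorems 2(a) and 3 therefore give the exact threshold $n^{-(s+1)}$ for constant-degree tests built from signed motifs of treewidth at most $s$.

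**Theorem 4 (Sample size for the four-cycle test).** The signed four-cycle count strongly separates at size $N$ if and only if $N^2\tau\to\infty$. Consequently:

(a) Fix $D\ge6$ and let $r=r(D)$. If a polynomial of degree at most $D$ strongly separates at size $n$, then the four-cycle count does so, for the same graphons, at size $\lceil n^{r/2}\rceil$. This statement is false for every sequence of sizes $N=o(n^{r/2})$.

(b) For arbitrary $1\le D=D_n\le\binom n2$, the same statement holds with size $M^{11}$ and is false for sizes at most $M^{1/26}$.

## IV. Proofs

### A. Proof of Theorem 1

We first reduce the problem to an inequality for one new vertex. This reduction is also used for Theorem 2. Throughout, $s=r-1$.

Given labels $x_V=(x_w)_{w\in V}$, a *fresh vertex* consists of a label $y\sim\mu$ and signs $(z_w)_{w\in V}$ that are independent given $y$ and have means $W(x_w,y)$. Write $\mathbb E_{y,z}$ for expectation over the fresh vertex, and set
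$$z_S=\prod_{w\in S}z_w,\qquad \phi_S(y)=\prod_{w\in S}W(x_w,y).$$

Fix a measurable set $Y\subseteq\Omega$ and weights $\gamma_0,\dots,\gamma_s\ge1$. Call $x_V$ *good* if all its labels lie in $Y$ and, for all real coefficients $a_S$,
$$\mathbb E_{y,z}\Big[1_Y(y)\Big(\sum_{S\subseteq V,\,|S|\le s}a_Sz_S\Big)^2\Big]\le\sum_S\gamma_{|S|}a_S^2.\tag{2}$$
If $x_V$ is good, so is its restriction to any subset of $V$. Let $E$ be the event that $x_{[n]}$ is good.

For an order $\pi$ of $[n]$, let $d_\pi(H,v)$ be the number of neighbors of $v$ in $H$ that precede $v$. Call $\pi$ *admissible* for $H$ if all these numbers are at most $s$. In that case put
$$w_\pi(H)=\prod_{v\in[n]}\gamma_{d_\pi(H,v)}.$$

**Lemma 1 (One order).** If $\pi$ is admissible for every graph occurring in $h=\sum_Hc_H\chi_H$, then
$$\mathbb E[1_Eh^2]\le\sum_Hw_\pi(H)c_H^2.$$

*Proof.* Take $\pi$ to be the natural order, and let $E_k$ be the event that $x_{[k]}$ is good. We prove the statement for $k$ vertices by induction. The case $k=0$ is trivial.

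For the induction step, write
$$h=\sum_{S\subseteq[k-1],\,|S|\le s}h_S\prod_{w\in S}G_{wk},$$
where each $h_S$ depends only on edges inside $[k-1]$. We have $1_{E_k}\le1_{E_{k-1}}1_Y(x_k)$. Given the labels and edges inside $[k-1]$, vertex $k$ is fresh. Thus (2) gives
$$\mathbb E[1_{E_k}h^2]\le\sum_S\gamma_{|S|}\,\mathbb E[1_{E_{k-1}}h_S^2].$$
Apply the induction hypothesis to each $h_S$. ∎

**Lemma 2 (Averaging over orders).** Let $f=\sum_Hc_H\chi_H$ be centered. Suppose that, for each $H$ occurring in $f$, at least a fraction $\rho$ of all orders are admissible, and each admissible order satisfies $w_\pi(H)\le\gamma_0^nw$. Then
$$|\mathbb E[1_Ef]|^2\le\frac w\rho\,\gamma_0^n\big(\gamma_0^n-\Pr(E)\big)\|f\|^2.\tag{3}$$

*Proof.* Let $\rho_H$ be the fraction of orders admissible for $H$, and define
$$f_\pi=\sum_{H:\ \pi\text{ admissible for }H}\frac{c_H}{\rho_H}\chi_H.$$
The average of $f_\pi$ over a uniform order is $f$. Every order is admissible for the empty graph, with weight $\gamma_0^n$. For any real $a$, Jensen's inequality and Lemma 1 give
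$$\mathbb E[1_E(a+f)^2]\le\mathbb E_\pi\mathbb E[1_E(a+f_\pi)^2]\le\gamma_0^n\Big(a^2+w\sum_H\frac{c_H^2}{\rho_H}\Big).$$
Expand the left side and discard $\mathbb E[1_Ef^2]\ge0$. We obtain, for all $a$,
$$\big(\gamma_0^n-\Pr(E)\big)a^2-2a\,\mathbb E[1_Ef]+\frac w\rho\gamma_0^n\|f\|^2\ge0.$$
The discriminant is therefore nonpositive, which is (3). ∎

**Lemma 3 (Admissible orders).** Let $H$ have at most $D$ edges, and let $r=r(D)$. Then $H$ is $(r-1)$-degenerate, and the fraction of orders admissible for $H$ is at least $\max\{M^{-1},(2D)^{-r}\}$.

*Proof.* Let $B$ be the set of vertices of degree at least $r$. Since $2D<r(r+1)$, we have $|B|\le r$. Consider an order in which $B$ precedes all other non-isolated vertices of $H$. A vertex of $B$ has at most $|B|-1\le r-1$ earlier neighbors, and every other vertex has degree at most $r-1$. The order is therefore admissible.

If $H$ has $v\le\min\{n,2D\}$ non-isolated vertices, the fraction of such orders is $\binom v{|B|}^{-1}$. This gives both bounds. ∎

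We now bound the biases of a fresh vertex. For $S\subseteq[n]$ and $m\ge0$, define
$$c_Y(S)=\int_Y\phi_S\,d\mu,\qquad \Delta_m^2=\sum_{S\ne S',\ |S|,|S'|\le m}c_\Omega(S\triangle S')^2,$$
where the sum is over ordered pairs.

**Lemma 4 (Biases).** We have $\mathbb E\,c_Y(S)^2\le\tau$ if $|S|\ge2$, and $\mathbb E\,c_Y(S)^2\le\sqrt\tau$ if $|S|=1$. Moreover,
$$\mathbb E\Delta_m^2\le\Big(\sum_{j\le m}\binom nj\Big)^2\sqrt\tau,\qquad \mathbb E_{y,z}\Big(\sum_{|S|\le m}a_Sz_S\Big)^2\le(1+\Delta_m)\|a\|^2.$$

*Proof.* Independence of the labels gives $\mathbb E\,c_Y(S)^2=\int_{Y\times Y}J^{|S|}$. The first two claims follow from $|J|\le1$, $\int J^2=\tau$ and Cauchy–Schwarz. They imply the third, since $\tau\le1$.

Finally, $\mathbb E_{y,z}[z_Sz_{S'}]=c_\Omega(S\triangle S')$. This Gram matrix has unit diagonal, and its off-diagonal part has Frobenius norm $\Delta_m$. ∎

To finish the proof of Theorem 1, take $r=r(D)$, $Y=\Omega$, and $\gamma_j=1+M^{-3}$ for all $j$. By Lemma 4, the labels are good whenever $\Delta_s\le M^{-3}$. Markov's inequality gives
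$$\Pr(E^c)\le M^8\sqrt\tau\le M^{-2}.$$
Since $n<M$, we have $\gamma_0^n\le1+2M^{-2}\le2$. Apply Lemma 2 with $w=1$ and, by Lemma 3, with $\rho=1/M$. This gives $|\mathbb E[1_Ef]|^2\le6\|f\|^2/M$, as required. ∎

### B. Proof of Theorem 2

The Frobenius bound in Lemma 4 counts pairs of sets, so it cannot reach the threshold $n^{-r}$. We instead bound the operator norm of the Gram matrix directly. The following inequality does not depend on the dimension, so it applies to arbitrary graphons.

**Lemma 5 (Sums of positive operators).** Let $n\ge2$ and $r\ge4$. Let $X_1,\dots,X_n$ be an adapted sequence of positive semidefinite operators on a separable Hilbert space. Suppose that, for constants $R,\nu>0$,
$$\|X_k\|\le R,\qquad\|\mathbb E_{k-1}X_k\|\le\nu/n,\qquad\operatorname{tr}X_k\le n^{2r-1}R,$$
where $\mathbb E_{k-1}$ is conditional expectation given the past. Each of the following holds with probability at least $1-n^{-2r}$:

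(i) $\|\sum_kX_k\|\le3\nu+5rR\log n$;

(ii) $\|\sum_kX_k\|\le20rR$, provided that $\nu\le Rn^{-1/4}$.

*Proof.* Compression to a finite-dimensional subspace preserves the hypotheses. Along an exhausting sequence of subspaces, the norms of the compressions increase to the full norm. We may therefore assume finite dimension, and by scaling we may assume $R=1$.

Let $A_k=X_1+\dots+X_k$. Fix $\lambda>0$ and put $\alpha=e^\lambda-1$. Then $e^{\lambda X_k}\preceq I+\alpha X_k$. By the Golden–Thompson inequality,
$$\operatorname{tr}e^{\lambda A_k}\le\operatorname{tr}e^{\lambda A_{k-1}}+\alpha\operatorname{tr}\big((e^{\lambda A_{k-1}}-I)X_k\big)+\alpha\operatorname{tr}X_k.$$
Since $e^{\lambda A_{k-1}}-I\succeq0$, the quantities $\psi_k=\mathbb E\operatorname{tr}(e^{\lambda A_k}-I)$ satisfy
$$\psi_k\le(1+\alpha\nu/n)\psi_{k-1}+\alpha n^{2r-1},\qquad\psi_0=0.$$
Hence $\psi_n\le\alpha n^{2r}e^{\alpha\nu}$, and Markov's inequality gives
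$$\Pr(\|A_n\|>a)\le\frac{\alpha n^{2r}e^{\alpha\nu}}{e^{\lambda a}-1}.$$
For (i), take $\lambda=1$ and $a=3\nu+5r\log n$. For (ii), take $\lambda=\frac14\log n$ and $a=20r$. The resulting bounds are at most $4n^{-3r}$ and $2en^{1/4-3r}$, and both are at most $n^{-2r}$. ∎

**Lemma 6 (Gram matrix at the threshold).** Fix $L\ge1$, and let $n$ be sufficiently large in terms of $L$. Suppose that $4\le r\le\log n/(30\log\log n)$ and $\kappa\le L$. Put
$$Y=\{y:\tau_y\le Ln^{-s}\},\qquad\Gamma=L(40r)^r.$$
With probability at least $1-n^{-r}$ over the labels, all coefficient vectors $a$ satisfy
$$\mathbb E_{y,z}\Big[1_Y(y)\Big(\sum_{|S|\le s}a_Sz_S\Big)^2\Big]\le\Gamma\|a\|^2.\tag{4}$$

*Proof.* Set $\ell=5r\log n$ and $\zeta=(2\ell)^rLn^{-1/2}$. For large $n$ we have $2\ell\le(\log n)^3$, so $(2\ell)^{2r}\le n^{1/5}$. Therefore, for large $n$,
$$(2\ell)^r\zeta\le n^{-1/4}.\tag{5}$$
Split $Y$ into $Y_1=\{y:\tau_y\le Ln^{-s-1/2}\}$ and $Y_2=Y\setminus Y_1$. Markov's inequality and $\kappa\le L$ give $\mu(Y_2)\le n^{-1/2}$.

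*Step 1: a recursion.* Fix $Z\in\{Y_1,Y_2\}$. Let $B^k_{i,j}$ be the operator on $L^2(Z,\mu)$ with kernel
$$J(y,y')^i\sum_{S\subseteq[k],\,|S|=j}\phi_S(y)\phi_S(y'),$$
and write $B_{i,j}=B^n_{i,j}$. By the definition of $J$, each summand is an average of operators $\phi\otimes\phi$ with $|\phi|\le1$. Thus $B^k_{i,j}$ is positive semidefinite, increases with $k$, and has trace at most $n^j$. Deterministically,
$$\|B_{0,0}\|=\mu(Z),\qquad\|B_{1,0}\|\le\sqrt\tau\le Ln^{-3/2},\qquad\|B_{2,j}\|\le n^j\sup_{y\in Z}\tau_y.\tag{6}$$
The second bound uses the Hilbert–Schmidt norm. The third follows from the Schur test, because the absolute row integrals of each summand are at most $\tau_y$.

Let $U_k$ be multiplication by $W(x_k,\cdot)$, so that $\|U_k\|\le1$. For $j\ge1$, the increments $X_k=B^k_{i,j}-B^{k-1}_{i,j}$ satisfy
$$X_k=U_kB^{k-1}_{i,j-1}U_k,\qquad\mathbb E_{k-1}X_k=B^{k-1}_{i+1,j-1}.$$
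Fix $R\ge n^{-2}$ and $\nu>0$, and let $j\le s$. Multiply $X_k$ by the indicator of the predictable event
$$\|B^{k-1}_{i,j-1}\|\le R,\qquad n\|B^{k-1}_{i+1,j-1}\|\le\nu.$$
The resulting sequence satisfies the hypotheses of Lemma 5. By monotonicity, it equals the original sequence if these two bounds hold at time $n$. Hence, outside an event of probability $n^{-2r}$,
$$\|B_{i,j-1}\|\le R\ \text{ and }\ n\|B_{i+1,j-1}\|\le\nu\quad\Longrightarrow\quad\|B_{i,j}\|\le3\nu+\ell R.\tag{7}$$
If $\nu\le Rn^{-1/4}$, the same holds with the conclusion $\|B_{i,j}\|\le20rR$.

We use these rules at most $4r$ times, always with deterministic $R$ and $\nu$. The total failure probability is at most $4rn^{-2r}\le n^{-r}$.

*Step 2: the operators $B_{1,j}$.* Let $1\le j\le s-1$. By (6), we have $n\|B_{2,j-1}\|\le Ln^{-3/2}$, except when $(Z,j)=(Y_2,s-1)$. In that case the bound is $L/n$.

Induction using (6) and (7) gives $\|B_{1,j}\|\le(2\ell)^jLn^{-3/2}$ outside the exceptional case. One more application gives $\|B_{1,s-1}\|\le(3L+\zeta)/n$ on $Y_2$. Thus, for $0\le j\le s-1$,
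$$n\|B_{1,j}\|\le\begin{cases}4L,&(Z,j)=(Y_2,s-1),\\ \zeta,&\text{otherwise.}\end{cases}\tag{8}$$

*Step 3: the operators $B_{0,j}$.* On $Y_1$, we start from $\|B_{0,0}\|\le1$. Since $\zeta\le n^{-1/4}$, the second form of (7) and (8) give $\|B_{0,j}\|\le(20r)^j$ for all $j\le s$.

On $Y_2$, we start from $\|B_{0,0}\|\le n^{-1/2}\le\zeta$. Then (5), (7) and (8) give $\|B_{0,j}\|\le(2\ell)^j\zeta\le1$ for $j\le s-1$, and finally $\|B_{0,s}\|\le12L+1$.

On each $Z$, the Gram matrix of $(\phi_S)_{|S|\le s}$ has the same norm as $\sum_S\phi_S\otimes\phi_S=\sum_{j\le s}B_{0,j}$. Adding the two contributions, we obtain
$$\int_Y\Big(\sum_{|S|\le s}a_S\phi_S\Big)^2d\mu\le\big(2(20r)^s+r+12L\big)\|a\|^2\le L(20r)^r\|a\|^2.\tag{9}$$

*Step 4: edge noise.* Write $z_w=W(x_w,y)+\xi_w$. Given $y$, the $\xi_w$ are independent and centered, with variance at most $1$. The products $\xi_T=\prod_{w\in T}\xi_w$ are therefore orthogonal, with second moments at most $1$. We have
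$$\sum_Sa_Sz_S=\sum_T\xi_T\sum_{S\supseteq T}a_S\phi_{S\setminus T}(y).$$
Applying (9) for each $T$ bounds the left side of (4) by
$$L(20r)^r\sum_T\sum_{S\supseteq T}a_S^2\le L(20r)^r2^s\|a\|^2\le\Gamma\|a\|^2.\qquad∎$$

Paying a factor $\Gamma$ at every vertex of a monomial would be too costly for growing $D$. The next lemma charges this factor only to vertices with many earlier neighbors.

**Lemma 7 (The good event).** In the setting of Lemma 6, let $D\ge1$, $b>0$ and $m=\lfloor r/8\rfloor$. Choose
$$\gamma_0=1+\frac bn,\qquad\gamma_j=1+\frac4D\quad(1\le j\le m),\qquad\gamma_j=3D\Gamma\quad(m<j\le s).$$
Then
$$\Pr(E^c)\le\frac\kappa L+\frac{D(\kappa+\sqrt\kappa)}b+\frac{4D^2\sqrt\kappa}n+n^{-r}.\tag{10}$$

*Proof.* Let $\beta^2=\sum_{1\le|S|\le s}c_Y(S)^2$. Lemma 4 and $r\ge4$ give
$$n\,\mathbb E\beta^2\le n^2\sqrt\tau+n^r\tau\le\sqrt\kappa+\kappa,\qquad\mathbb E\Delta_m^2\le4n^{2m}\sqrt\tau\le4\sqrt\kappa/n.$$
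Also, $n\mu(Y^c)\le\kappa/L$. By Markov's inequality and Lemma 6, the following four statements all hold except with the probability in (10):

- every label lies in $Y$;
- $D\beta^2\le b/n$;
- $\Delta_m\le1/D$;
- inequality (4) holds for all $a$.

We verify (2) on this event. Write $\sum_Sa_Sz_S=a_\emptyset+g_1+g_2$, where $g_1$ contains the terms with $1\le|S|\le m$ and $g_2$ those with $|S|>m$. Let $a^{(1)}$ and $a^{(2)}$ be their coefficient vectors. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$2a_\emptyset\,\mathbb E_{y,z}[1_Y(g_1+g_2)]\le D\beta^2a_\emptyset^2+\frac{\|a^{(1)}\|^2+\|a^{(2)}\|^2}D.$$
Next, $(g_1+g_2)^2\le(1+1/D)g_1^2+(1+D)g_2^2$. Lemma 4 and (4) therefore give
$$\mathbb E_{y,z}[1_Y(g_1+g_2)^2]\le(1+1/D)^2\|a^{(1)}\|^2+(1+D)\Gamma\|a^{(2)}\|^2.$$
Adding these two bounds and $a_\emptyset^2$ yields (2). ∎

We can now prove the theorem. Let $H$ have at most $D$ edges. In any order, at most $D$ vertices have an earlier neighbor, and at most $D/(m+1)\le8D/r$ have more than $m$. With the weights of Lemma 7, Lemma 2 thus applies with
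$$w=e^4(3D\Gamma)^{8D/r},\qquad\gamma_0^n\le e^b.\tag{11}$$
When $\kappa\le1$, choose $L=1$ and $b=\kappa^{1/4}$. Since $e^b-1\le2b$, inequalities (3) and (10) give
$$\Pr(E^c)\le7D^2\kappa^{1/4}+n^{-r},\qquad|\mathbb E[1_Ef]|^2\le\frac{ew}\rho\big(9D^2\kappa^{1/4}+n^{-r}\big)\|f\|^2.\tag{12}$$

*Part (a).* We may assume that $f$ is centered. For $s$-degenerate graphs with at most $D$ edges, we may take $\rho=1/(2D)!$. Thus $w/\rho$ is constant. If $\kappa\to0$, then (12) and (1) rule out weak separation.

Suppose instead that $\kappa\le\kappa_0$ for a constant $\kappa_0\ge1$. Choose $L=8\kappa_0$ and $b=16D\kappa_0$. By (10), $\Pr(E)\ge1/2$ for large $n$. By (3) and (11), $|\mathbb E[1_Ef]|=O(\|f\|)$. Now (1) gives
$$|\mathbb Ef|=O\big(\|f\|+\sqrt{\operatorname{Var}_{\mathbb P}f}\big),$$
which rules out strong separation. The assertion about $r=r(D)$ is Lemma 3.

*Part (b).* Here $D<r(r+1)/2$, so $8D/r\le5r$. Lemma 3 allows $\rho=(2D)^{-r}$. Hence $w/\rho\le r^{O(r^2)}$, and (12) proves $(\varepsilon_0,D)$-quietness for some $\varepsilon_0$ of the stated form.

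For the last assertion we use the following theorem of O'Donnell and Zhao [15]. Any distribution on $\{\pm1\}^k$ is within total variation distance
$$e^D\Big(\sum_{1\le|S|\le D}(\mathbb E\chi_S)^2\Big)^{1/2}$$
of a $D$-wise uniform distribution, where $\chi_S$ is the product of the coordinates in $S$.

Apply this to the law of the graph conditioned on $E$. If $\varepsilon_0\le1/2$, the square root is at most $2\varepsilon_0$, and the conditioning changes the law by at most $\varepsilon_0$. The total distance is therefore at most $3e^D\varepsilon_0$. This bound is trivial if $\varepsilon_0>1/2$. Enlarging $C$ absorbs the factor $3e^D$. ∎

### C. Proof of Theorem 3

Let $q=2^m$ be the least power of two with $q^{-2}\le\theta_n$, so that $q^{-2}\ge\theta_n/4$. Put $p=1$ if $r$ is even and $p=3$ if $r$ is odd. A label is a uniform triple
$$x=(u,v,c)\in\mathbb F_2^m\times\mathbb F_2^m\times\mathbb Z_p.$$
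Let $\sigma(c,c')$ be the indicator that $c'=c+1$ in $\mathbb Z_p$. In particular, $\sigma\equiv1$ when $p=1$. Define the symmetric kernel
$$W(x,x')=(-1)^{u\cdot v'+u'\cdot v+\sigma(c,c')\,u\cdot v+\sigma(c',c)\,u'\cdot v'}.\tag{13}$$

**Lemma 8 (Signed densities).** If $H$ is nonempty and is not a clique, then $0\le t(H)\le q^{-2}$. For even $r$ we have $t(K_r)=1/q$, and for odd $r$ we have $t(K_r)\ge2/(9q)$.

*Proof.* Condition on the types $c_i$. Let $A$ be the adjacency matrix of $H$ over $\mathbb F_2$, with its diagonal replaced by
$$A_{ii}=\sum_{j:\,ij\in H}\sigma(c_i,c_j).$$
Then $\chi_H=(-1)^{\sum_{i,j}A_{ij}u_i\cdot v_j}$. In each of the $m$ coordinates, averaging over the $u_i$ gives the indicator that the vector of $v$-coordinates lies in $\ker A$. Therefore
$$t(H)=\mathbb E_c\,q^{-\operatorname{rank}A}.\tag{14}$$
If $H$ is not a clique, it has distinct, nonadjacent, non-isolated vertices $i$ and $j$. Row $i$ and column $j$ of $A$ are nonzero, while $A_{ij}=0$. This is impossible for a matrix of rank at most one, which proves the first claim.

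For $K_r$ with $r$ even, every diagonal entry is $r-1=1$ in $\mathbb F_2$. So $A$ is the all-ones matrix and has rank one. For $r$ odd, the same holds whenever each of the three types occurs an odd number of times. If $n_c$ counts the vertices of type $c$, this event has probability
$$\mathbb E\prod_{c\in\mathbb Z_3}\frac{1-(-1)^{n_c}}2=\frac{1-3^{1-r}}4\ge\frac29.\qquad∎$$

Lemma 8 gives $\tau\le q^{-2}\le\theta_n$. Let $f=\sum_{|S|=r}\chi_{K_S}$, where $K_S$ is the clique on $S$. Then
$$\mathbb E_{\mathbb Q}f=0,\qquad\operatorname{Var}_{\mathbb Q}f=\binom nr,\qquad\mathbb Ef\ge\frac2{9q}\binom nr.$$
For $S\ne S'$, a vertex of $S\setminus S'$ and a vertex of $S'\setminus S$ are non-isolated and nonadjacent in $K_S\triangle K_{S'}$. Hence $\mathbb E[\chi_{K_S}\chi_{K_{S'}}]\le q^{-2}$.

If $r$ is even, all covariances between distinct terms are thus nonpositive, and $\operatorname{Var}_{\mathbb P}f\le\binom nr$. If $r$ is fixed and odd, we use that disjoint sets give independent terms, and that at most a fraction $r^2/n$ of the pairs intersect. In both cases,
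$$\frac{\max\{\operatorname{Var}_{\mathbb P}f,\operatorname{Var}_{\mathbb Q}f\}}{(\mathbb Ef)^2}=O\Big(q^2\Big/\binom nr\Big)+o(1)=o(1).$$
This proves the first assertion.

For the second, let $r=r(D)$ and $n\ge4$, and let $r'$ be the largest even integer not exceeding $\min\{r,n/2\}$. Then $r'\ge r/4$ and $n/r'\ge2$, so
$$\log M\le r\log\frac{en}r\le12r'\log\frac n{r'}\le12\log\binom n{r'}.$$
Apply the first assertion to $K_{r'}$ with $\theta_n=M^{-1/13}$. ∎

**Remark 4.** This model shows why our lower bounds need conditioning. For $p=1$ and even $j$, formula (14) gives $t(K_{2,j})=q^{-2}=\tau$. Fix $D\ge4$, and let $j$ be the largest even integer with $2j\le D$. Then
$$\sum_{1\le|H|\le D}t(H)^2=\Omega(n^{j+2}\tau^2).$$
The usual low-degree norm of $\mathbb P$ is therefore unbounded unless $\tau=O(n^{-D/4})$, although separation already fails at $\tau=n^{-\sqrt{2D}-O(1)}$.

**Remark 5.** For $p=1$, formula (14) also gives $t(K_3)=q^{-2}$ and $t(K_{1,j})\le q^{-j}$. So stars and triangles, like four-cycles, fail at every size $N=o(q)$. For even $r\ge4$, adding these tests does not reduce the sample size in Theorem 4(a). In particular, the conjecture of [8], which corresponds to $N=n$, does not hold for general block models.

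### D. Proof of Theorem 4

Let $f$ be the signed four-cycle count at size $N$. Then $\mathbb Ef=3\binom N4\tau$ and $\operatorname{Var}_{\mathbb Q}f=3\binom N4$. The condition $N^2\tau\to\infty$ is therefore necessary.

Sufficiency is a routine variance calculation. Vertex-disjoint cycles are independent. For two cycles $C,C'$ that meet, we bound the covariance by $t(C\triangle C')$.

- Suppose they share one vertex. Since $\tau_y=\|T_WW(\cdot,y)\|_2^2\le\|T_W\|^2\le\sqrt\tau$, we have $t(C\triangle C')=\int\tau_y^2\,d\mu\le\tau^{3/2}$.
- Suppose they share two or three vertices. Each cycle has a vertex outside the other, and these two vertices are nonadjacent in $C\triangle C'$. Integrating out their labels gives two factors of $J$, each evaluated at a pair of independent labels. Cauchy–Schwarz gives $|t(C\triangle C')|\le\tau$.
- If they share four vertices, we use the bound $1$.

Thus
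$$\operatorname{Var}_{\mathbb P}f=O(N^7\tau^{3/2}+N^6\tau+N^4),$$
which is $o(N^8\tau^2)$ when $N^2\tau\to\infty$.

For (a), Theorem 2(a), applied along subsequences, shows that strong separation at size $n$ forces $n^r\tau\to\infty$. The four-cycle count then succeeds at size $\lceil n^{r/2}\rceil$. Conversely, if $N=o(n^{r/2})$, Theorem 3 with $\theta_n=N^{-2}$ gives models that are strongly separated at size $n$ and have $N^2\tau\le1$.

For (b), Theorem 1 shows that separation forces $\tau>M^{-20}$ for all large $n$, so $N=M^{11}$ suffices. The models with $\tau\le M^{-1/13}$ from Theorem 3 have $N^2\tau\le1$ whenever $N\le M^{1/26}$. ∎

## V. Conclusions and future work

We have determined how small the signed four-cycle density must be to certify that a graphon is invisible to degree-$D$ polynomials. The threshold is exact for fixed $D$. Its exponent is asymptotically exact up to nearly $\log^2n$, and exact up to a constant factor for every $D$.

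The leading constant for larger $D$ remains open. Improving $\Gamma$ in Lemma 6 to $n^{o(1)}$, over a wider range of $r$, would be the main step toward it. It would also be useful to find the threshold against $G(n,p)$ with $p\to0$, where the normalized kernel is no longer bounded.

Finally, our lower bounds concern polynomial tests and do not by themselves imply hardness for all efficient algorithms (see [16]). For example, when $p=1$ and $m=o(n)$, the model (13) is detected by computing a rank over $\mathbb F_2$.
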